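\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\B{I\!\!B}
\def\R{I\!\!R}
\def\la{\langle}
\def\ra{\rangle}
\def\e{\varepsilon}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof:} }
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf CORE-SETS FOR THE SMALLEST INTERSECTING BALL PROBLEM:\\ A GAP THEOREM FOR ALL NORMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} How many points of a finite set are needed to determine the radius of its \emph{smallest enclosing ball} up to a factor $1+\e$? About $1/(2\e)$ points are needed for the Euclidean norm, while two suffice for the ``max'' norm. We prove that, up to bounded distortion, the ``max'' norm is the only finite dimensional norm for which this number grows more slowly than every power of $1/\e$. More precisely, a class of finite dimensional spaces with core-sets of size $o(\e^{-1/5})$ is uniformly isomorphic to spaces with the ``max'' norm. All constants are explicit and independent of the dimension. The proof passes through the dual form of the smallest intersecting ball problem for balls of unequal radii.

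\medskip
\noindent{\bf Key words.} Convex analysis, smallest intersecting ball problem, core-sets, Helly dimension, Banach--Mazur distance.}

\section{Introduction and Problem Formulation}

Let $\Omega_1,\ldots,\Omega_n$ be nonempty closed convex sets in a normed space $X$. \emph{The smallest intersecting ball problem}, studied by Nam, An and Salinas \cite{nas}, is
\begin{equation}\label{SIB}
\mbox{minimize } \max\{d(x;\Omega_i): i=1,\ldots,n\},\quad x\in X.
\end{equation}
For singletons it is the smallest enclosing ball problem. Two results of \cite{nas} say that in the Euclidean space $\R^m$ a few targets control the optimal radius. For disjoint targets, $m+1$ of them determine it exactly \cite[Proposition~3.17]{nas}. For balls, it is estimated through the distances between pairs of centers \cite[Theorem~3.18]{nas}. Problem (\ref{SIB}) is also solved numerically there for the ``sum'' and ``max'' norms. This suggests a question: \emph{for which norms is the radius determined, to high accuracy, by very few targets?}

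For a finite set $P\subset X$, let $r(P)$ be the optimal value of (\ref{SIB}) with the points of $P$ as targets. For $s\geq 2$ put
\[
r_s(P)=\max\{r(Q): Q\subset P,\ 1\leq |Q|\leq s\},
\]
and let $\e_s(X)$ be the least $\e\geq 0$ such that
\begin{equation}\label{defect}
r(P)\leq (1+\e)\,r_s(P)\mbox{ for every finite }P\subset X.
\end{equation}
A subset $Q\subset P$ with $r(P)\leq(1+\e)r(Q)$ is called an \emph{$\e$-core-set} of $P$. Thus $\e_s(X)\leq\e$ means that $\e$-core-sets of size at most $s$ always exist. Lower bounds for this notion also apply to core-sets that are required to provide an approximate center.

Core-sets are a basic tool for enclosing and clustering problems in high dimensions; see \cite{bhi,bc}. For the Euclidean norm,
\begin{equation}\label{euclid}
\sup_m \e_s(\ell_2^m)=\sqrt{\frac{s}{s-1}}-1\approx\frac1{2s}.
\end{equation}
This was derived from an inequality of Henk by Brandenberg and K\"onig \cite{bk}, who also found norms that require core-sets of size linear in $m$. At the other extreme, $\e_2(X)=0$ exactly when the unit ball is a parallelotope \cite{nac,nagy}. The condition $\e_s(X)=0$ is the subject of the theory of Helly dimension \cite{bms}, but it can be destroyed by an arbitrarily small change of the norm. Kobos \cite{kob} recently proved a stability estimate for the ``max'' norm, with constants depending on the dimension. Dimension-free stability is known for spaces with projection constant close to $1$ \cite{zip,lin}. The lower bounds of Ivanov and Kadets \cite{ik} for approximate Helly theorems hold in general Banach spaces, but they concern arbitrary convex sets instead of balls.

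We know of no earlier dimension-free lower bound on core-sets that applies to arbitrary norms. Euclidean subspaces do not provide one, because the center may leave the subspace. Indeed, every finite dimensional space is nearly isometric to a subspace of some $\ell_\infty^N$, where two points suffice.

Let $d_{BM}$ denote the Banach--Mazur distance. Our main result, Theorem~\ref{main}, states that for every $m$-dimensional space $X$ and every integer $k\geq2$,
\[
\e_s(X)\leq (40s)^{-5}\mbox{ for all }s\geq k\quad\Longrightarrow\quad d_{BM}(X,\ell_\infty^m)\leq 3k.
\]
Hence there is a gap. In any class of finite dimensional spaces, either a bounded change of the norms makes two points sufficient, or core-sets of size polynomial in $1/\e$ remain necessary after every such change. The exponent $5$ cannot be replaced by any number less than $1$, by (\ref{euclid}).

Except in Corollary~\ref{infinite}, we work under the following standing assumptions:\\[1ex]
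{\em $X$ is a real normed space of finite dimension $m\geq 1$, and $s\geq 2$ is an integer.}\medskip

Section 2 collects the tools we need. In Section 3 we put (\ref{defect}) into a dual form and describe the norms that do better than (\ref{euclid}). Section 4 proves the main theorem by a halving scheme and gives its consequences.

\section{Tools of Convex Analysis}

The results of this section are standard or are variants of standard facts. We include the short proofs because the constants will matter.

The dual space is $X^*$, its norm is also written $\|\cdot\|$, and its closed unit ball is $\B^*$. For $a\in X$ and $y\in X^*$ define
\[
\Delta(a;y)=\|a\|\,\|y\|-\la y,a\ra\geq 0.
\]
This function is positively homogeneous in each variable, and $\Delta(-a;y)=\Delta(a;-y)$. A unit functional $g$ satisfies $\Delta(a;g)=0$ exactly when it is a subgradient of the norm at $a$. A finite family $(y_i)$ in $X^*$ is called \emph{balanced} if $\sum_i y_i=0$.

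\begin{Proposition}\label{balls}
Closed balls $\B(\omega_i;r_i)$, $r_i\geq0$, $i=1,\ldots,n$, have a common point if and only if
\[
\sum_i\big(\la y_i,\omega_i\ra-r_i\|y_i\|\big)\leq 0\mbox{ for every balanced family }(y_i).
\]
\end{Proposition}
\pf If $c$ is a common point, then $\sum\la y_i,\omega_i\ra=\sum\la y_i,\omega_i-c\ra\leq\sum r_i\|y_i\|$. If there is none, the product of the balls is a compact convex set that misses the diagonal of $X^n$. Some functional $(y_i)$ then vanishes on the diagonal and has a positive minimum on the product. This family is balanced, and the minimum equals the displayed sum. \h

The next lemma is a quantitative form of the farthest point argument behind Straszewicz's theorem. The same idea is used in \cite[Lemma~3.1]{kob}. By a Euclidean norm we mean one generated by an inner product $(\cdot,\cdot)$.

\begin{Lemma}\label{far}
Let $|\cdot|$ be a Euclidean norm on $X^*$ with $|y|\leq L\|y\|$ for all $y$. For any $x\in X$ and $\eta>0$, there exist a unit functional $g$ and a vector $a\in X$ such that $\la g,x\ra\geq\|x\|/2$, $\|a\|\leq L^2/\eta$, $\Delta(a;g)=0$, and
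\begin{equation}\label{pin}
\big|\,y-\|y\|g\,\big|\leq\eta\|y\|+\Delta(a;y)\mbox{ for all }y\in X^*.
\end{equation}
\end{Lemma}
\pf We may assume $\|x\|=1$. Let $g$ maximize $\Phi(y)=\la y,x\ra+|y|^2/(2L^2)$ on $\B^*$. Since $\Phi(g)\geq1$, one has $\la g,x\ra\geq1/2$. Define $b\in X$ by $\la y,b\ra=\la y,x\ra+(y,g)/L^2$. Then $\|b\|\leq2$, and the inequality $\Phi(y)\leq\Phi(g)$ reads
\[
\frac{|y-g|^2}{2L^2}\leq\la g-y,b\ra\mbox{ for all }y\in\B^*.
\]
Thus $\|b\|=\la g,b\ra\geq1/2$, which also gives $\|g\|=1$. For a unit functional $y$ it follows that
\[
|y-g|\leq\eta+\frac{|y-g|^2}{4\eta}\leq\eta+\frac{L^2}{2\eta}\Delta(b;y).
\]
Take $a=L^2b/(2\eta)$ and use homogeneity. \h

Given a basis $g_1,\ldots,g_m$ of $X^*$, we write $\|y\|_1$, $\|y\|_2$ and $\|y\|_\infty$ for the corresponding norms of the coordinate vector of $y$. Bases will be chosen by Auerbach's method.

\begin{Lemma}\label{auerbach}
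Let $G=-G$ be a compact set of unit functionals with $\max_{g\in G}\la g,x\ra\geq\|x\|/2$ for all $x\in X$. Then $G$ contains a basis of $X^*$ for which $\|y\|_\infty\leq2\|y\|$ for all $y$.
\end{Lemma}
\pf By separation, the convex hull of $G$ contains $\frac12\B^*$. Choose $g_1,\ldots,g_m\in G$ with the largest absolute determinant. They form a basis, and by Cramer's rule $\|g\|_\infty\leq1$ for every $g\in G$. The same bound therefore holds on $\frac12\B^*$. \h

We also need an inequality familiar from sparse approximation.

\begin{Lemma}\label{sparse}
Fix a basis of $X^*$. Let $g'$ be obtained from $g\in X^*$ by keeping $\min\{s,m\}$ coordinates of largest absolute value and replacing the others by $0$. If $u$ has at most $s$ nonzero coordinates and $\tau\in\R$, then
\[
\|u-\tau g'\|_1\leq\sqrt{8s}\,\|u-\tau g\|_2 .
\]
\end{Lemma}
\pf Among vectors with at most $s$ nonzero coordinates, $\tau g'$ is nearest to $\tau g$ in $\|\cdot\|_2$. Hence $\|u-\tau g'\|_2\leq2\|u-\tau g\|_2$. Since $u-\tau g'$ has at most $2s$ nonzero coordinates, the Cauchy--Schwarz inequality gives the result. \h

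We close the section with John's theorem \cite{john}.

\begin{Theorem}\label{john}
There exist a Euclidean norm $|\cdot|\geq\|\cdot\|$ on $X$, finitely many vectors $u_j$, and weights $c_j>0$ with the following properties: $\|u_j\|=|u_j|=1$, each functional $(u_j,\cdot)$ has norm $1$ in $X^*$, $\sum_jc_j=m$, and $\sum_jc_j(u_j,x)^2=|x|^2$ for all $x\in X$.
\end{Theorem}

\section{Core-Sets in Arbitrary Norms: Theoretical Aspects}

A balanced family is called \emph{short} if at most $s$ of its members are nonzero. The following proposition extends inequalities from short families to all balanced families. It is the only form in which (\ref{defect}) enters the proof of the main theorem.

\begin{Proposition}\label{transfer}
Let finitely many $a_i\in X$ and $\varphi_i\in\R$ be given, and let $R\geq0$ satisfy $\|a_i\|-\varphi_i\leq R$ for all $i$. Suppose that
\begin{equation}\label{short}
\sum_i\varphi_i\|z_i\|\leq\sum_i\Delta(a_i;z_i)
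\end{equation}
for every short balanced family $(z_i)$. Then every balanced family $(y_i)$ satisfies
\begin{equation}\label{long}
\sum_i\varphi_i\|y_i\|\leq\sum_i\Delta(a_i;y_i)+\e_s(X)\,R\sum_i\|y_i\|.
\end{equation}
\end{Proposition}
\pf Fix $(y_i)$ and choose unit vectors $e_i$ with $\la y_i,e_i\ra=\|y_i\|$. Let $P$ consist of the points
\[
p_i=a_i+(R-\|a_i\|+\varphi_i)e_i .
\]
The coefficient of $e_i$ is nonnegative, so
\begin{equation}\label{shift}
\la z,p_i\ra-R\|z\|\leq\varphi_i\|z\|-\Delta(a_i;z)\mbox{ for all }z\in X^*,
\end{equation}
with equality for $z=y_i$. By (\ref{short}), (\ref{shift}) and Proposition~\ref{balls}, any $s$ or fewer of the balls $\B(p_i;R)$ have a common point. Thus $r_s(P)\leq R$, and some $c\in X$ satisfies $\|p_i-c\|\leq(1+\e_s(X))R$ for all $i$. Consequently
\[
\sum_i\la y_i,p_i\ra=\sum_i\la y_i,p_i-c\ra\leq(1+\e_s(X))R\sum_i\|y_i\|.
\]
The equality case of (\ref{shift}) turns this into (\ref{long}). \h

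In particular, the number $\e_s(X)$, defined through points, governs problem (\ref{SIB}) for balls as well.

\begin{Corollary}\label{sib}
Let $\rho$ be the optimal value of (\ref{SIB}) for targets $\Omega_i=\B(\omega_i;r_i)$, and let $\rho_s$ be the largest optimal value for at most $s$ of these targets. Then
\[
\rho\leq\rho_s+\e_s(X)\big(\rho_s+\max_ir_i\big).
\]
\end{Corollary}
\pf Take $a_i=\omega_i$, $\varphi_i=\|\omega_i\|-r_i-\rho_s$ and $R=\rho_s+\max_ir_i$. By Proposition~\ref{balls}, condition (\ref{short}) holds, and (\ref{long}) means that the balls $\B(\omega_i;r_i+\rho_s+\e_s(X)R)$ have a common point. \h

We next show that any improvement on the Euclidean value (\ref{euclid}), even for one $s$, forces the ``max'' norm to appear in a fixed proportion of the dimensions.

\begin{Theorem}\label{proportional}
Suppose that $1+\e_s(X)\leq(1-\delta)\sqrt{s/(s-1)}$ for some $\delta\in(0,1)$. Then $X$ has a quotient $Y$ of dimension $N\geq\delta^2m$ with $d_{BM}(Y,\ell_\infty^N)\leq4/\delta$.
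\end{Theorem}
\pf Among the vectors of Theorem~\ref{john}, take a maximal subfamily, say $u_1,\ldots,u_N$, whose pairwise inner products have absolute value at most $\delta$. Every $u_j$ satisfies $|(u_j,u_i)|\geq\delta$ for some $i\leq N$. Hence
\[
\delta^2m\leq\sum_{i\leq N}\sum_jc_j(u_j,u_i)^2=N.
\]
Fix signs $\sigma_i$ and let $P=\{\sigma_iu_i:i\leq N\}$. The Euclidean diameter of $P$ is at most $\sqrt{2+2\delta}$. By Jung's inequality in the form of \cite[Theorem~3.18]{nas}, a set of at most $s$ points with Euclidean diameter $D$ lies in a Euclidean ball of radius $D\sqrt{(s-1)/(2s)}$. Since $\|\cdot\|\leq|\cdot|$, we obtain
\[
r(P)\leq(1-\delta)\sqrt{1+\delta}\leq1-\delta/2.
\]
An optimal center $c$ of $P$ therefore satisfies $\|c\|\leq2$ and $\sigma_i(u_i,c)\geq\delta/2$ for $i\leq N$. Given numbers $\theta_i$, choose the $\sigma_i$ to be their signs and evaluate at $c$. This gives
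\[
\frac\delta4\sum_{i\leq N}|\theta_i|\leq\Big\|\sum_{i\leq N}\theta_i(u_i,\cdot)\Big\|\leq\sum_{i\leq N}|\theta_i|.
\]
Thus $X^*$ contains $\ell_1^N$ with distortion at most $4/\delta$, and the claim follows by duality. \h

The threshold $\sqrt{s/(s-1)}$ is exact, because all quotients of $\ell_2^m$ are Euclidean. However, Theorem~\ref{proportional} says nothing about the remaining dimensions. The next section controls all of them.

\section{A Halving Scheme and Its Applications}

The scheme works with subgradients of the norm that are exposed in a uniform way.

\begin{Definition}{\rm
A unit functional $g$ is \emph{$(\eta,M)$-exposed} by $a\in X$ if $\|a\|\leq M$, $\Delta(a;g)=0$, and
\begin{equation}\label{exposed}
\big\|\,y-\|y\|g\,\big\|\leq\eta\|y\|+\Delta(a;y)\mbox{ for all }y\in X^*.
\end{equation}
We say that $X$ has \emph{property $(E_s)$} if for every $x\in X$ there is a $\big(\frac1{20s},(40s)^3\big)$-exposed functional $g$ with $\la g,x\ra\geq\|x\|/2$.}
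\end{Definition}

If $g$ is $(\eta,M)$-exposed by $a$, then $-g$ is $(\eta,M)$-exposed by $-a$. We may therefore change the signs of the members of a basis of exposed functionals. This does not affect $\|\cdot\|_1$, $\|\cdot\|_2$ or $\|\cdot\|_\infty$.

Every space has $(E_s)$ when $s$ is large compared with its dimension. We will show that $(E_s)$ produces a good basis, and that this basis in turn produces $(E_{s/2})$. Neither step involves the dimension.

\begin{Lemma}\label{basis}
Suppose that $X$ has $(E_s)$ and $\e_s(X)\leq(40s)^{-5}$. Then $X^*$ has a basis $g_1,\ldots,g_m$ of $\big(\frac1{20s},(40s)^3\big)$-exposed functionals such that
\begin{equation}\label{l1}
\|y\|_\infty\leq2\|y\|\quad\mbox{and}\quad\|y\|\leq\|y\|_1\leq3s\|y\|\quad\mbox{for all }y\in X^*.
\end{equation}
In particular, $d_{BM}(X,\ell_\infty^m)\leq3s$.
\end{Lemma}
\pf Put $\eta=1/(20s)$ and $M=(40s)^3$. The set of $(\eta,M)$-exposed functionals is symmetric. It is compact because the exposing vectors range over a compact ball. Lemma~\ref{auerbach} gives a basis $g_1,\ldots,g_m$ in this set with $\|y\|_\infty\leq2\|y\|$. Let $a_i$ expose $g_i$. Since $\|y\|\leq\|y\|_1$ is clear, only the last inequality in (\ref{l1}) needs proof.

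Let $(z_0,z_1,\ldots,z_m)$ be a short balanced family, and put $t_i=\|z_i\|$. In this proof all sums run over $i\geq1$. Since $\sum t_ig_i=-z_0-\sum(z_i-t_ig_i)$, inequality (\ref{exposed}) gives
\[
\frac1{2s}\sum t_i\leq\frac12\max_{i\geq1}t_i\leq\Big\|\sum t_ig_i\Big\|\leq t_0+\eta\sum t_i+\sum\Delta(a_i;z_i).
\]
This is condition (\ref{short}) with $a_0=0$, $\varphi_0=-1$ and $\varphi_i=9/(20s)$ for $i\geq1$. We can take $R=M$.

Now let $y=\sum\theta_ig_i$. After changing signs in the basis, we may assume that all $\theta_i\geq0$. Apply Proposition~\ref{transfer} to $y_0=-y$ and $y_i=\theta_ig_i$. All terms $\Delta(a_i;y_i)$ vanish, so
\[
\frac9{20s}\|y\|_1-\|y\|\leq\e_s(X)M\big(\|y\|_1+\|y\|\big)\leq\frac2{(40s)^2}\|y\|_1 .
\]
As $\frac9{20s}-\frac2{(40s)^2}\geq\frac1{3s}$, this proves (\ref{l1}). The distance estimate follows by duality. \h

The second step is the heart of the proof. Lemma~\ref{far} exposes functionals only with respect to a Euclidean norm. Returning to the original norm would usually cost a factor of order $\sqrt m$, because a difference $y-g$ may be spread over many coordinates. A short family involves at most $s$ coordinates, and Proposition~\ref{transfer} lets us pay only for these.

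\begin{Lemma}\label{halving}
Suppose that $s\geq4$ is even, $X$ has $(E_s)$, and $\e_s(X)\leq(40s)^{-5}$. Then $X$ has $(E_{s/2})$.
\end{Lemma}
\pf Keep $\eta$, $M$, $g_i$ and $a_i$ from the proof of Lemma~\ref{basis}. Define
\[
|y|=\sqrt{8s}\,\|y\|_2,\qquad L=7s,\qquad \kappa=\frac1{80s}.
\]
By (\ref{l1}), one has $\|y\|_2^2\leq\|y\|_1\|y\|_\infty\leq6s\|y\|^2$, and hence $|y|\leq L\|y\|$.

Fix $x\in X$. Lemma~\ref{far} provides a unit functional $g$ and a vector $a$ such that $\la g,x\ra\geq\|x\|/2$, $\Delta(a;g)=0$, $\|a\|\leq L^2/\kappa=3920s^3$, and
\begin{equation}\label{newpin}
\big|\,z-\|z\|g\,\big|\leq\kappa\|z\|+\Delta(a;z)\mbox{ for all }z\in X^*.
\end{equation}
We claim that
\begin{equation}\label{goal}
\|y-g\|\leq\frac1{10s}+\Delta(2a;y)\mbox{ whenever }\|y\|=1.
\end{equation}
Since $\|2a\|\leq(20s)^3$, the claim says that $g$ is $\big(\frac1{10s},(20s)^3\big)$-exposed. This is what $(E_{s/2})$ requires.

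Fix a unit functional $y$. Changing signs in the basis, write $y-g=\sum\theta_ig_i$ with $\theta_i\geq0$. Let $g'$ be as in Lemma~\ref{sparse}, and let $v$ be the sum of the coordinates of $g'$. Then $|v|\leq\|g\|_1\leq3s$.

Consider a short balanced family $(z_+,z_-,z_1,\ldots,z_m)$ with norms $t_+,t_-,t_1,\ldots,t_m$. Below, sums run over $i=1,\ldots,m$. Put
\[
u=\sum t_ig_i,\qquad\tau=t_--t_+ .
\]
The functional $u$ has at most $s$ nonzero coordinates. Since the family is balanced,
\[
\tau g-u=\sum(z_i-t_ig_i)+(z_+-t_+g)+(z_-+t_-g).
\]
We estimate the sum by $|\cdot|\leq L\|\cdot\|$ and (\ref{exposed}). We estimate the last two terms by (\ref{newpin}), applied to $z_+$ and to $-z_-$. Together with Lemma~\ref{sparse}, this yields
\begin{align*}
\sum t_i-\tau v&\leq\|u-\tau g'\|_1\leq|u-\tau g|\\
&\leq\sum\big(L\eta\,t_i+\Delta(La_i;z_i)\big)+\kappa(t_++t_-)+\Delta(a;z_+)+\Delta(-a;z_-).
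\end{align*}
Thus (\ref{short}) holds for the vectors $a,-a,La_1,\ldots,La_m$ and the numbers
\[
\varphi_+=v-\kappa,\qquad\varphi_-=-v-\kappa,\qquad\varphi_i=1-L\eta=\frac{13}{20}.
\]
We can take $R=LM$, because $\|a\|+|v|+\kappa\leq3920s^3+3s+1\leq LM$. Moreover,
\[
\e_s(X)R\leq\frac{7s}{(40s)^2}\leq\kappa .
\]

Apply Proposition~\ref{transfer} to the balanced family $y_+=g$, $y_-=-y$, $y_i=\theta_ig_i$. The terms containing $v$ cancel, because $\|g\|=\|y\|=1$. All the $\Delta$-terms vanish except $\Delta(-a;-y)=\Delta(a;y)$. Hence
\[
\frac{13}{20}\|y-g\|_1-2\kappa\leq\Delta(a;y)+\kappa\big(\|y-g\|_1+2\big).
\]
Since $\frac{13}{20}-\kappa\geq\frac12$, it follows that
\[
\|y-g\|\leq\|y-g\|_1\leq8\kappa+2\Delta(a;y),
\]
which is (\ref{goal}). \h

We can now prove the main result.

\begin{Theorem}\label{main}
Let $k\geq2$ be an integer. Suppose that $\e_s(X)\leq(40s)^{-5}$ for $s=k,2k,4k,\ldots$ Then
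\[
d_{BM}(X,\ell_\infty^m)\leq3k.
\]
Consequently, if $d_{BM}(X,\ell_\infty^m)>3k$, then for some $0<\e\leq(40k)^{-5}$ there is a finite subset of $X$ all of whose $\e$-core-sets have more than $\frac1{40}\e^{-1/5}$ points.
\end{Theorem}
\pf Choose any Euclidean norm on $X^*$ and a number $L_0$ with $\|y\|\leq|y|\leq L_0\|y\|$. Apply Lemma~\ref{far} with $\eta=1/(20s)$. It shows that $X$ has $(E_s)$ as soon as $20sL_0^2\leq(40s)^3$. Thus $X$ has $(E_{2^jk})$ for some $j\geq0$. After $j$ applications of Lemma~\ref{halving}, we find that $X$ has $(E_k)$. Lemma~\ref{basis} then gives the distance estimate.

If the distance exceeds $3k$, then $\e_s(X)>(40s)^{-5}$ for some $s\geq k$. For $\e=(40s)^{-5}$, some finite set has no $\e$-core-set of size at most $s=\frac1{40}\e^{-1/5}$. \h

The gap announced in the introduction follows.

\begin{Corollary}\label{gap}
For a class $\mathcal X$ of finite dimensional normed spaces, the following are equivalent:

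{\rm (i)} $\sup\{d_{BM}(X,\ell_\infty^{\dim X}):X\in\mathcal X\}<\infty$.

{\rm (ii)} The spaces in $\mathcal X$ have uniformly equivalent norms in which every finite set has a $0$-core-set of at most two points.

{\rm (iii)} The spaces in $\mathcal X$ have uniformly equivalent norms in which every finite set has $\e$-core-sets of size at most $N(\e)$, for a single function with $N(\e)=o(\e^{-1/5})$ as $\e\to0$.
\end{Corollary}
\pf Since $\e_2(\ell_\infty^m)=0$, (i) implies (ii). Clearly (ii) implies (iii). Under (iii), there is $k$ such that $N((40s)^{-5})\leq s$ for all $s\geq k$. Theorem~\ref{main}, applied to the new norms, gives (i). \h

The theorem also has a consequence in the reflexive setting of \cite{nas}. Here $r(P)$ is understood as an infimum. A Schauder basis is \emph{monotone} if its partial sum projections have norm one.

\begin{Corollary}\label{infinite}
Let $X$ be an infinite dimensional reflexive Banach space with a monotone basis. Then $\e_s(X)>(40s)^{-5}$ for infinitely many $s$.
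\end{Corollary}
\pf Let $X_m$ be the span of the first $m$ basis vectors. By projecting centers, we see that a finite subset of $X_m$ has the same radius in $X_m$ as in $X$. Hence $\e_s(X_m)\leq\e_s(X)$. If the conclusion fails, Theorem~\ref{main} shows that the distances $d_{BM}(X_m,\ell_\infty^m)$ are bounded. Then $X$ is an $\mathcal L_\infty$-space, so $X=X^{**}$ is isomorphic to a complemented subspace of a space $C(K)$ \cite{lp}. Reflexive complemented subspaces of $C(K)$ are finite dimensional \cite{gro}, a contradiction. \h

Our first example shows that adding dimensions does not produce small core-sets.

\begin{Example}{\rm
Let $Y$ be $\R^n$ with the Euclidean norm or the ``sum'' norm, and let $Z$ be any finite dimensional space. Suppose that $X$ is within distance $C$ of $Y\oplus_\infty Z$. If $Z=\ell_\infty^N$ with $N$ much larger than $n$, then $X$ has large quotients within distance $C$ of the ``max'' norm. Theorem~\ref{main} still applies.

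Indeed, the identity of $Y$ factors through $\ell_\infty^{\dim X}$ with constant $C\,d_{BM}(X,\ell_\infty^{\dim X})$. The projection constant of $Y$ is at least $c\sqrt n$ for an absolute constant $c>0$ \cite{gru}. Thus $d_{BM}(X,\ell_\infty^{\dim X})\geq c\sqrt n/C$. For every integer $k$ with $2\leq k<c\sqrt n/(3C)$, there is therefore an $s\geq k$ with $\e_s(X)>(40s)^{-5}$, whatever $Z$ is.}
\end{Example}

The second example explains why Corollary~\ref{gap} has to allow a change of norm.

\begin{Example}{\rm
Let $m\geq4$ and $0<\gamma\leq1/4$. Let $X_{m,\gamma}$ be $\R^m$ with
\[
\|x\|=\max\big\{|x_1|,\ldots,|x_m|,(1+\gamma)|\mu(x)|\big\},\qquad\mu(x)=\frac1m\sum_ix_i .
\]
Comparison with the ``max'' norm gives $\e_s(X_{m,\gamma})\leq\gamma$ for all $s$. Helly's theorem gives $\e_s(X_{m,\gamma})=0$ for $s>m$.

Let $P$ consist of the standard unit vectors $e_i$ and the point $p=-(1+\gamma)^{-1}(1,\ldots,1)$. For every $c$,
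\[
\frac{1+\gamma}m\sum_i(e_i-c)_i+(1+\gamma)\mu(c-p)=2+\gamma .
\]
The left side is at most $(2+\gamma)\max_{q\in P}\|q-c\|$, so $r(P)\geq1$. Now put $t=\gamma/(2+2\gamma)$ and let $S$ be a set of at most $m/2$ indices. Define $c_i=t$ for $i\in S$ and $c_i=-3t$ otherwise. Then $-3t\leq\mu(c)\leq-t$, and $c$ is within distance $1-t$ of $p$ and of each $e_i$ with $i\in S$. Hence
\[
\e_s(X_{m,\gamma})\geq\frac{t}{1-t}=\frac\gamma{2+\gamma}\quad\mbox{for }s\leq m/2.
\]
Thus a norm arbitrarily close to the ``max'' norm may require core-sets of size linear in the dimension.

Finally, $\e_s$ of an $\ell_\infty$-sum is the largest of the values for the summands. For $\beta>0$, the $\ell_\infty$-sum of the spaces $X_{m,m^{-\beta}/4}$, $4\leq m\leq n$, therefore has $\e_s$ of order $s^{-\beta}$ for $s\leq n/2$. So every polynomial rate occurs near the ``max'' norm. By Theorem~\ref{main}, the rates with $\beta>5$ occur only at bounded distance from it.}
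\end{Example}

We do not know the best exponent in Theorem~\ref{main}. It lies between $1$ and $5$, and Theorem~\ref{proportional} reaches the Euclidean value $1$ only for a part of the space. We also leave open whether the assumption of a monotone basis can be removed from Corollary~\ref{infinite}.

\end{document}
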